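# On the Limits of Divergence Criteria in Shiryaev's Bayesian Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately divergences between the pre and post change densities can measure the value of the measurements in Shiryaev's Bayesian quickest change detection (QCD) problem, with independent measurements and a geometric prior. For a fixed prior and false alarm probability $\alpha\to0$, we show that one clipped relative entropy gives the optimal delay within a factor $2+o(1)$, uniformly over all pairs of densities. We then construct examples showing that no fixed number of $f$-divergences achieves a factor smaller than $2$, even if they are tuned to the prior and to $\alpha$. For every geometric prior and every $\alpha\le1/e$, we also determine both the optimal delay and the delay saved by using the measurements, up to universal constant factors and a few samples.

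## 1 Introduction

In fault monitoring, quality control and target detection, a designer must judge whether a sensor is good enough to reveal a change promptly. The standard Bayesian model is due to Shiryaev [12]. The measurement density switches from $b^1$ to $b^2$ at a geometric time with parameter $\rho$, and the average delay is minimized subject to a false alarm probability of at most $\alpha$. The prior is itself a source of evidence, since it lowers the log probability of no change by $d\triangleq\log(1/(1-\rho))$ per step.

Ford, James and Molloy [3] proposed to judge the measurements by comparing a divergence with $d$. They call the measurements insufficiently informative when
$$D(b^1\|b^2)<d, \tag{1}$$
and they describe how the posterior can then drift towards declaring a change that has not happened (see [4] for Markov chains). Their conclusion concerns the test statistic. This paper asks how far a criterion of this kind can be strengthened into a statement about detection performance.

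The classical performance result, due to Tartakovsky and Veeravalli [13], is that the optimal delay is asymptotic to $\log(1/\alpha)/(d+D(b^2\|b^1))$ as $\alpha\to0$, for fixed densities with finite relative entropy. This limit is not uniform in the densities, so it cannot rank sensors at a given $\alpha$. Lo and Bloch [8] recently gave a non-asymptotic converse that separates prior and measurement information, and found the second-order gain from sparse probing of a fixed channel with finite relative entropy.

Results that are uniform in the densities are known for fixed-sample binary hypothesis testing. Pensia, Jog and Loh [11] found its sample complexity up to constants, and Kazemi, Pensia and Jog [6] narrowed the gap to a factor of four, up to rounding. We are not aware of a uniform characterization for Shiryaev's problem, or of a lower bound on the accuracy of such characterizations.

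Our main result is that divergence criteria can achieve a factor of two and no better. In detail, for independent measurements and a geometric prior, the paper contributes the following.

(i) Determining the optimal delay up to universal constants, for all densities, all $\rho$ and all $\alpha\le1/e$, through a clipped relative entropy $I(\cdot)$. For fixed $\rho$ and $\alpha\to0$, the factor is $2+o(1)$ uniformly in the densities (Theorem 5 and Corollary 6).

(ii) Constructing, for any fixed number of $f$-divergences and all small $\alpha$, two pairs of densities that agree in all of these divergences but whose optimal delays differ by a factor close to $2$ (Theorem 8).

(iii) Showing that the measurements save a vanishing fraction of the delay if and only if $I(\log(1/\alpha))/d\to0$. This holds along any sequence of problems with $\alpha\le1/e$ in which the delay without measurements diverges (Theorem 10).

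(iv) Finding the least delay compatible with a bound on $D(b^1\|b^2)$ as $\alpha\to0$, which gives condition (1) an exact operational meaning (Proposition 11).

## 2 Shiryaev's Problem and a Clipped Relative Entropy

Let the change time $\nu\ge1$ have prior $\pi_k=\rho(1-\rho)^{k-1}$, where $\rho\in(0,1)$. Given $\nu$, the measurements $y_k$ are independent, with density $b^1$ for $k<\nu$ and $b^2$ for $k\ge\nu$. Densities are taken with respect to a $\sigma$-finite measure, which we omit from integrals. We assume no boundedness, absolute continuity or moment conditions.

Write $P_k$ for the law when $\nu=k$, $P_\infty$ for the law with no change, and $P_\pi$ for the joint law under the prior. The corresponding expectations are $E_k$, $E_\infty$ and $E_\pi$. Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$ and an independent randomizer. A rule is a stopping time $\tau\ge1$, and
$$\mathrm{PFA}(\tau)\triangleq P_\pi(\tau<\nu),\qquad \mathrm{ADD}(\tau)\triangleq E_\pi[(\tau-\nu+1)^+].$$
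Thus ADD counts the post change measurements used. It exceeds the delay $E_\pi[(\tau-\nu)^+]$ of [3] by at most one. The optimal delay is
$$\Delta=\Delta(\alpha)\triangleq\inf\{\mathrm{ADD}(\tau):\mathrm{PFA}(\tau)\le\alpha\}.$$
We take $\alpha\le1/e$ throughout and put $a\triangleq\log(1/\alpha)\ge1$. Since $\mathrm{PFA}(\tau)\ge P_\pi(\tau\le n<\nu)$, every rule satisfies
$$P_\infty(\tau\le n)\le e^{dn}\,\mathrm{PFA}(\tau),\qquad \mathrm{ADD}(\tau)=\sum_{k\ge1}\pi_k\sum_{m\ge0}P_k(\tau\ge k+m). \tag{2}$$

Let $x_k\triangleq P_\pi(\nu>k\mid\mathcal F_k)$ be the no change posterior, with $x_0=1$, and let $q_k\triangleq(1-\rho)x_{k-1}$ be its prediction. Given $\mathcal F_{k-1}$, the measurement $y_k$ has density $q_kb^1+(1-q_k)b^2$, and
$$x_k=\frac{q_kb^1(y_k)}{q_kb^1(y_k)+(1-q_k)b^2(y_k)}.$$
For an almost surely finite rule,
$$\mathrm{PFA}(\tau)=E_\pi[x_\tau],\qquad \mathrm{ADD}(\tau)=E_\pi\sum_{k=1}^{\tau}(1-q_k). \tag{3}$$

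Let $Z\triangleq\log(b^2/b^1)\in[-\infty,\infty]$ and $Z_k\triangleq Z(y_k)$. Under $P_1$ every measurement has density $b^2$, so $E_1[e^{-Z_1}]\le1$. The odds $R_k\triangleq(1-x_k)/x_k$ obey
$$R_k=(R_{k-1}+\rho)e^{Z_k+d},\qquad R_0=0. \tag{4}$$
The Shiryaev rule $\sigma\triangleq\inf\{k:R_k\ge e^a\}$ has $\mathrm{PFA}(\sigma)\le\alpha$. Since (4) is monotone in its starting value and $R_{\nu-1}\ge0$,
$$\Delta\le \mathrm{ADD}(\sigma)\le E_1[\sigma]. \tag{5}$$

Our divergence is obtained by capping the test function in the variational formula for relative entropy [10]. Clipping of likelihood ratios is familiar from robust and private testing [5, 1].

**Definition 1 (Clipped relative entropy).** For $s\ge0$, let
$$I(s)\triangleq\sup_{g\le s}\int\big[g\,b^2-(e^g-1)\,b^1\big],$$
where the supremum is over bounded measurable functions $g$.

This is the $f$-divergence generated by the convex function $f(r)=\sup_{g\le s}\{gr-e^g+1\}$.

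**Lemma 2.** *Let $\psi(r)\triangleq r\log r-r+1$. Then*
$$I(s)=\int\psi\big(e^{\min(Z,s)}\big)b^1+s\int(b^2-e^sb^1)^+, \tag{6}$$
$$E_1[\min(Z_1,s)]\le I(s)\le E_1[\min(Z_1,s+1)]\le s+1. \tag{7}$$
*The function $I$ is non-negative, continuous, non-decreasing and concave, and it tends to $D(b^2\|b^1)$ as $s\to\infty$. In particular,*
$$I(t)\ge (t/s)\,I(s)\qquad\text{for }0\le t\le s,\ s>0. \tag{8}$$

**Proof.** The integrand in Definition 1 is maximized pointwise by $g=\min(Z,s)$. By monotone convergence, the bounded functions $\max(g,-n)$ approach the resulting value. Writing $b^2=e^gb^1+(b^2-e^sb^1)^+$ gives (6), and also
$$I(s)=E_1\big[\min(Z_1,s)+(1-e^{s-Z_1})^+\big].$$
This formula gives continuity. It also gives (7), and hence the limit, because $1-e^{-u}\le\min(u,1)$ for $u\ge0$. Non-negativity and monotonicity follow directly from Definition 1. Concavity holds because the objective is concave in $g$ and the constraint is jointly convex in $(g,s)$. ∎

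## 3 The Optimal Delay Within a Factor of Two

We start with a bound that holds for every rule. Like [3], we follow the increments of a logarithmic function of the no change posterior. Here the logarithm is replaced by a linear function near zero, where further evidence is of little use.

**Lemma 3 (Super-martingale bound).** *For all $s\ge0$, all $\epsilon\in(0,1]$ and every rule $\tau$,*
$$\big(I(s)+d/\epsilon\big)\mathrm{ADD}(\tau)\ \ge\ s-\big[s+\epsilon(e^s-1-s)\big]\mathrm{PFA}(\tau).$$

**Proof.** Put $\chi(g)\triangleq e^g-1-g$ and, for $x\in[0,1]$,
$$V(x)\triangleq\max_{0\le g\le s}\{g(1-x)-\epsilon\chi(g)x\}. \tag{9}$$
Then $0\le V\le s$ and $V(1)=0$. The maximizer is $g_x=\min\{s,\log(1+\frac{1-x}{\epsilon x})\}$, so
$$-V'(x)=g_x+\epsilon\chi(g_x)\le e^{g_x}-1\le\frac{1-x}{\epsilon x}.$$
Integrating from $q_k=e^{-d}x_{k-1}$ to $x_{k-1}$ gives
$$V(q_k)-V(x_{k-1})\le(d/\epsilon)(1-q_k). \tag{10}$$

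Now condition on $\mathcal F_{k-1}$ and regard $g=g_{x_k}$ as a function of $y_k$. Then
$$E_\pi[V(x_k)\mid\mathcal F_{k-1}]=(1-q_k)\int g\,b^2-\epsilon q_k\int\chi(g)\,b^1.$$
Let $\bar g\triangleq\log\int e^gb^1\in[0,s]$. Using $g-\bar g$ in Definition 1 gives $\int g\,b^2\le\bar g+I(s)$. Jensen's inequality gives $\int g\,b^1\le\bar g$, so $\int\chi(g)b^1\ge\chi(\bar g)$. Hence
$$E_\pi[V(x_k)\mid\mathcal F_{k-1}]\le V(q_k)+(1-q_k)I(s). \tag{11}$$

By (10) and (11), the process $V(x_k)-(I(s)+d/\epsilon)\sum_{j\le k}(1-q_j)$ is a super-martingale started at zero. We may assume that $\mathrm{ADD}(\tau)<\infty$. Optional stopping and (3) then give $E_\pi[V(x_\tau)]\le(I(s)+d/\epsilon)\mathrm{ADD}(\tau)$. Taking $g=s$ in (9) yields the claim. ∎

The matching bound rests on a first passage estimate. Under $P_1$, let $S_n\triangleq\sum_{j\le n}(Z_j+d)$ with $S_0=0$. For $t\ge0$, let $N(t)\triangleq\inf\{n:S_n>t\}$ and $U(t)\triangleq E_1[N(t)]$. The next lemma adapts Erickson's truncated-mean bound for renewal functions [2] to increments of either sign. Integrating over the level and using subadditivity also appears in Lorden [9].

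**Lemma 4 (First passage bound).** *For $t>0$ and $s\ge0$,*
$$U(t)\le\frac{t+s+1+d}{d+I(s)},\qquad U(t)\le\frac{t+1+d}{d+I(t)/2}.$$

**Proof.** Let $M_n\triangleq\max_{0\le j\le n}S_j$, so that $n<N(t)$ exactly when $M_n\le t$. For such $n$, take $u_n=s$ for the first bound and $u_n=t-M_n$ for the second. Put $\zeta_n\triangleq d+\min(Z_{n+1},u_n+1)$. Then
$$\zeta_0+\dots+\zeta_n\le S_n+u_n+1+d\le C,$$
where $C$ is the numerator of the bound in question.

By (7), $\zeta_n$ has conditional mean at least $d+I(u_n)$ given $\mathcal F_n$. Sum over $n<\min(N(t),m)$, take expectations and let $m\to\infty$. This gives
$$E_1\sum_{n<N(t)}\big(d+I(u_n)\big)\le C,$$
which proves the first bound.

For the second, use (8) and the identity $\sum_{n<N(t)}(t-M_n)=\int_0^tN(r)\,\mathrm dr$ to get
$$d\,U(t)+\frac{I(t)}{t}\int_0^tU(r)\,\mathrm dr\le t+1+d.$$
The strong Markov property gives $U(t)\le U(r)+U(t-r)$. The integral is therefore at least $tU(t)/2$. ∎

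We clip at the level $\ell\ge a$ that solves
$$\ell=a+\log\big(1+I(\ell)/d\big). \tag{12}$$
A solution exists by continuity and (7). It is unique because $(d+I(s))/s$ is non-increasing, while $e^s/s$ is strictly increasing for $s\ge1$.

**Theorem 5 (Optimal delay).** *For all densities $b^1,b^2$, all $\rho\in(0,1)$ and all $\alpha\le1/e$,*
$$\frac{(1-\alpha)\ell-\log\ell-2}{d+I(\ell)}\ \le\ \Delta\ \le\ \frac{\ell+3+2d}{d+I(\ell)/2}. \tag{13}$$
*Moreover, with $T\triangleq\ell/(d+I(\ell))$,*
$$T/8\le\Delta\le8T+2, \tag{14}$$
*and $\Delta\le(\ell+s+3+2d)/(d+I(s))$ for every $s\in[0,\ell]$.*

**Proof.** *Lower bounds.* For $\epsilon\in(0,1]$ and $s=a+\log(1/\epsilon)$, Lemma 3 gives
$$\big(I(s)+d/\epsilon\big)\Delta\ge(1-\alpha)s-1+(1+s)e^{-s}. \tag{15}$$

First take $1/\epsilon=1+I(\ell)/d$, so that $s=\ell$. The factor on the left of (15) is at most $2(d+I(\ell))$. The right side equals
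$$(1-\alpha)\ell-\int_0^\ell te^{-t}\,\mathrm dt\ge(1-2/e)\ell\ge\ell/4.$$
Thus $\Delta\ge T/8$.

Next take $1/\epsilon=1+I(\ell)/(\ell d)$, so that $\ell-\log\ell\le s\le\ell$. The factor on the left is at most $(1+1/\ell)(d+I(\ell))$. The right side is at least $B\triangleq(1-\alpha)\ell-\log\ell-1$. Since $B\le\ell$, we have $B/(1+1/\ell)=B-B/(\ell+1)\ge B-1$. This is the lower bound in (13).

*Upper bounds.* We work under $P_1$. Let $n\triangleq\lfloor1/(d+I(\ell))\rfloor$ and $Y\triangleq\log\frac{(n+1)\rho}{R_n+\rho}$. By (4),
$$R_n+\rho=\rho\sum_{j=0}^n\prod_{i=j+1}^ne^{Z_i+d}.$$
The inequality between harmonic and arithmetic means gives
$$E_1[e^Y]\le\frac1{n+1}\sum_{j=0}^nE_1\prod_{i=j+1}^ne^{-Z_i-d}\le1.$$
Since $Y^+\le e^Y$, it follows that $E_1[Y^+]\le1$.

For $k>n$ we have $R_k\ge(R_n+\rho)\prod_{i=n+1}^ke^{Z_i+d}$. By (12) and $\rho\ge de^{-d}$,
$$a-\log(R_n+\rho)\le a+\log\frac{d+I(\ell)}{\rho}+Y\le\ell+d+Y^+.$$
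The measurements after time $n$ are independent of $Y$, so (5) gives
$$\Delta\le n+E_1[U(\ell+d+Y^+)].$$
Now apply the two bounds of Lemma 4, using $I(t)\ge I(\ell)$ for $t\ge\ell$ and $n\le1/(d+I(\ell))$. They give the last claim and the upper bound in (13). The upper bound in (14) follows because $\ell\ge1$. ∎

**Corollary 6.** *Fix $\rho$ and let $\alpha\to0$. Uniformly over all pairs of densities,*
$$(1-o(1))\frac{a}{d+I(a)}\le\Delta\le(1+o(1))\frac{a}{d+I(a)/2}. \tag{16}$$

**Proof.** By (7) and (12), $a\le\ell\le a+\log(1+(\ell+1)/d)$, so $\ell/a\to1$ uniformly. By (8), $I(a)\le I(\ell)\le(\ell/a)I(a)$. Now apply (13). ∎

Thus the single divergence $I(a)$ locates the optimal delay of every sensor within a factor $2+o(1)$. For one fixed pair with $D(b^2\|b^1)<\infty$, the last claim of Theorem 5 with $s=\sqrt a$ matches the lower bound in (16) and recovers the formula of [13].

## 4 The Factor of Two Cannot Be Improved

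One might hope to close the gap in (16) with a better divergence, or with several divergences together. For strictly positive mass functions on a finite alphabet and any $f:(0,\infty)\to\mathbb R$, write
$$D_f\triangleq\sum_yb^1(y)\,f\big(b^2(y)/b^1(y)\big).$$
We do not require $f$ to be convex. Both relative entropies, each Rényi divergence of finite order, and each moment of the log likelihood ratio is a function of one such quantity.

We use the duality between approximation and moment matching that is familiar from minimax lower bounds [7].

**Lemma 7.** *Let $p\in(0,1)$ and $L>(4/p)^{K+1}$. Let $W\subset\mathbb R^L$ be a subspace of dimension at most $K+1$ that contains the constant vectors. Then there are an index $j$ and probability vectors $\mu,\mu'$ on $\{1,\dots,L\}$ such that*
$$\mu-\mu'\perp W,\qquad\sum_{i\ge j}\mu_i\ge1-p,\qquad\sum_{i<j}\mu'_i\ge1-p.$$

**Proof.** Let $h_j$ be the indicator of $\{i\ge j\}$, for $j=1,\dots,L$. These vectors are at mutual distance $1$ in the supremum norm.

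Suppose that each $h_j$ is within $(1-p)/2$ of some $w_j\in W$. Then the open balls in $W$ with centres $w_j$ and radius $p/2$ are disjoint, and they lie in the ball of radius $2$ about the origin. Comparing volumes gives $L\le(4/p)^{K+1}$, a contradiction.

Some $h_j$ is therefore at distance more than $(1-p)/2$ from $W$. By duality, there is a vector $\lambda\perp W$ with $\|\lambda\|_1=2$ and $\langle\lambda,h_j\rangle>1-p$. The entries of $\lambda$ sum to zero, so its positive and negative parts $\mu$ and $\mu'$ are probability vectors. Both claimed inequalities follow from $\langle\mu,h_j\rangle-\langle\mu',h_j\rangle>1-p$. ∎

**Theorem 8 (Limit of divergence criteria).** *Fix $\rho\in(0,1)$, an integer $K\ge1$ and $\varepsilon\in(0,1)$. There is an $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, and let $f_1,\dots,f_K:(0,\infty)\to\mathbb R$ be any functions, possibly depending on $\rho$ and $\alpha$. Then there are two pairs of strictly positive mass functions on finite alphabets that have the same values of $D_{f_1},\dots,D_{f_K}$, and whose optimal delays $\Delta$ and $\Delta'$ satisfy*
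$$\Delta'\ge(2-\varepsilon)(\Delta+1).$$

In the construction, a rare measurement carries almost enough evidence to stop. For the first pair, the common weak measurements make up the shortfall. For the second pair they do not, and a second rare measurement is needed.

**Proof.** *Construction.* Let $p\in(0,1/2)$ be small, depending only on $\varepsilon$. Since $\sum_{m\ge0}(1+mp)(1-p)^m=2/p-1$, we can choose $n\ge1$ with
$$\sum_{m=0}^n(1+mp)(1-p)^m\ge2/p-2. \tag{17}$$
Choose an integer $L>(4/p)^{K+1}$. For $i=1,\dots,L$, put $\eta_i\triangleq(4n)^{-i}$ and $z_i\triangleq(1-\eta_i)a$. Define
$$F_f(z)\triangleq\frac{f(e^z)+e^zf(e^{-z})}{1+e^z}.$$
Apply Lemma 7 to the span of the constants and the $K$ vectors $(F_f(z_i))_{i=1}^L$, $f\in\{f_1,\dots,f_K\}$. This gives $j$, $\mu$ and $\mu'$. Put $z_0\triangleq2\eta_ja$, and note that $z_i\ge z_0\ge2\eta_La$ for all $i$.

The first pair has symbols $(i,\pm)$, $0\le i\le L$. With weights $c_0=1-p$ and $c_i=p\mu_i$ for $i\ge1$, set
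$$b^1(i,\pm)=\frac{c_i}{1+e^{\pm z_i}},\qquad b^2(i,\pm)=\frac{c_i}{1+e^{\mp z_i}},$$
and delete the symbols of weight zero. The second pair uses $\mu'$ in place of $\mu$. In both, $Z(i,\pm)=\pm z_i$ and $D_f=\sum_ic_iF_f(z_i)$. Hence the two pairs agree in all $K$ divergences.

Call a symbol *rare* if $i\ge1$. Below, each $o(1)$ term refers to $\alpha\to0$ and depends only on $p$, $n$, $L$ and $\rho$.

*The first pair.* Under $P_1$, split time into i.i.d. cycles, each ending one step after its first rare symbol. A cycle has mean length $1/p+1$. Call it successful if that rare symbol has $i\ge j$, and both it and the next symbol have sign $+$. This has probability at least $(1-p)(1-e^{-2\eta_La})^2$.

At the end of a successful cycle, (4) gives
$$R_k\ge\rho\,e^{(1-\eta_j)a+2\eta_ja}\ge e^a,$$
provided that $\eta_La\ge\log(1/\rho)$. Wald's identity and (5) yield
$$\Delta\le\frac{1+p}{p(1-p)}+o(1). \tag{18}$$

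*The second pair.* Let $\mathrm{PFA}(\tau)\le\alpha$, $k\ge1$ and $0\le m\le n$. Let $G$ be the event that $y_k,\dots,y_{k+m-1}$ include at most one rare symbol and none with $i\ge j$. Since $\sum_{i<j}\mu'_i\ge1-p$,
$$P_k(G)\ge(1+mp)(1-p)^m.$$

On $G$, the sum $Z_k+\dots+Z_{k+m-1}$ is at most $2n\eta_ja\le a/2$ if there is no rare symbol. If there is one, it has $\eta_i\ge4n\eta_j$, so the sum is at most $(1-4n\eta_j+2n\eta_j)a$. In both cases the sum is at most $(1-\eta_L)a$. Changing measure on $\mathcal F_{k+m-1}$ and using (2),
$$P_k(G,\ \tau<k+m)\le e^{(1-\eta_L)a}P_\infty(\tau<k+m)\le e^{d(k+n)-\eta_La}.$$
By (2), (17) and dominated convergence,
$$\Delta'\ge\frac2p-2-(n+1)\sum_k\pi_k\min\{1,e^{d(k+n)-\eta_La}\}=\frac2p-2-o(1). \tag{19}$$

Comparing (18) and (19), with $p$ small and then $\alpha_0$ small, proves the theorem. ∎

The term $+1$ in Theorem 8 makes the ratio hold for the delay $E_\pi[(\tau-\nu)^+]$ as well. Applying the theorem to the divergence $I(a)$ shows that neither coefficient of $I(a)$ in (16) can be improved.

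## 5 The Emergence of Informative Measurements

The bounds so far are too coarse to resolve a small gain over rules that ignore the data. We now determine that gain. Let $\phi(t)\triangleq t-1+e^{-t}$ and
$$\Delta_0\triangleq\frac{\phi(a)}{d},\qquad\theta\triangleq\frac{I(a)}{d+I(a)}.$$
We first bound a weighted sum of delay and false alarm probability for a threshold rule.

**Lemma 9.** *For $0\le s\le a$, the rule $\tau_s\triangleq\inf\{k\ge1:q_k\le e^{-s}\}$ satisfies*
$$d\,\mathrm{ADD}(\tau_s)+(e^s-1)\mathrm{PFA}(\tau_s)\le s-\frac{\theta}{2a}\Omega(s)+\frac52d,$$
*where $\Omega(s)\triangleq\int_0^s(1-e^{-r})^2(s-r)\,\mathrm dr$.*

**Proof.** Write $\tau=\tau_s$. It has finite mean because $P_\pi(\tau>k)\le e^sE_\pi[q_k]=e^{s-dk}$. Also $\{\tau=k\}\in\mathcal F_{k-1}$, so $\mathrm{PFA}(\tau)=E_\pi[q_\tau]\le e^{-s}$.

Take $\epsilon=1$ in (9). Then $V(x)=\max_{0\le g\le s}\{g-(e^g-1)x\}$, that is,
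$$V(x)=\begin{cases}x-1-\log x,&x\ge e^{-s},\\ s-(e^s-1)x,&x\le e^{-s}.\end{cases}$$
We switch the measurements off from time $\tau$ onwards. Put $\tilde x_k=x_k$ for $k<\tau$ and $\tilde x_k=\tilde q_k$ for $k\ge\tau$, where $\tilde q_k\triangleq(1-\rho)\tilde x_{k-1}$. Then $E_\pi[\tilde x_k\mid\mathcal F_{k-1}]=\tilde q_k$, so both have mean $e^{-dk}$. Define
$$\gamma_k\triangleq E_\pi[V(\tilde x_k)-V(\tilde q_k)]\ge0,\qquad\Gamma\triangleq\sum_{k\ge1}\gamma_k,\qquad Q(x)\triangleq V((1-\rho)x)-V(x)\ge0.$$

*Step 1: the saving is $\Gamma$.* For $k<\tau$ we have $Q(x_{k-1})=d-\rho x_{k-1}\ge d(1-x_{k-1})$. By (3) and $\rho\sum_kE_\pi[x_{k-1}]=1$,
$$\mathrm{ADD}(\tau)\le2+E_\pi\sum_{1\le k<\tau}(1-x_{k-1}).$$
Telescoping $V(\tilde x_k)$ up to time $\tau$ therefore gives
$$s-(e^s-1)\mathrm{PFA}(\tau)=E_\pi[V(q_\tau)]\ge\Gamma+d\,(\mathrm{ADD}(\tau)-2). \tag{20}$$

*Step 2: the gain from one measurement.* Condition on $\mathcal F_{k-1}$, on the event $k<\tau$. Write $q=q_k$, $u=1-q$ and $t=s+\log q\in(0,a]$. Let $r=e^{\min(Z,t)}$ and $m=q+ur$.

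The function $g=\log(m/q)$ takes values in $[0,s]$, so we may use it to bound $V(x_k)$ from below. Since $qb^1+ub^2=mb^1+u(b^2-e^tb^1)^+$, we obtain
$$\begin{aligned}E_\pi[V(x_k)\mid\mathcal F_{k-1}]-V(q)&\ge\int(qb^1+ub^2)\log m-\int(m-1)b^1\\&=\int\psi(m)b^1+u\log(q+ue^t)\int(b^2-e^tb^1)^+.\end{aligned}$$
Concavity gives $\log(q+ue^t)\ge ut$. Taylor's formula gives
$$\psi(1+z)=z^2\int_0^1\frac{1-v}{1+vz}\,\mathrm dv.$$
This integral decreases in $z$ and lies in $[1/2,1]$ for $-1\le z\le0$. Hence $\psi(m)\ge u^2\psi(r)/2$.

By (6) and (8), the conditional gain is at least $u^2I(t)/2\ge u^2tI(a)/(2a)$. Let $w(q)\triangleq(1-q)^2(s+\log q)^+$, and note that $w(\tilde q_k)=0$ for $k\ge\tau$. Then
$$\gamma_k\ge\frac{I(a)}{2a}E_\pi[w(\tilde q_k)]. \tag{21}$$

*Step 3: comparison with the prior.* The function $Q$ is concave, because it is continuously differentiable and, almost everywhere,
$$Q''(x)=x^{-2}\big(\mathbf 1\{(1-\rho)x>e^{-s}\}-\mathbf 1\{x>e^{-s}\}\big)\le0.$$
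Jensen's inequality and telescoping give
$$E_\pi[V(\tilde q_k)]=\sum_{j\le k}E_\pi[Q(\tilde x_{j-1})]+\sum_{j<k}\gamma_j\le V(e^{-dk})+\Gamma.$$

The function $w+2V$ is convex. Indeed, $w'$ jumps upwards at $e^{-s}$, and above that point $w''(q)\ge-(1-q)(1+3q)/q^2\ge-2V''(q)$. A second use of Jensen's inequality gives
$$E_\pi[w(\tilde q_k)]\ge w(e^{-dk})-2\Gamma.$$
Substitute this in (21) and sum over $1\le k\le s/d$. Since $s\le a$, and $w(e^{-dk})=0$ for $k>s/d$,
$$\Big(1+\frac{I(a)}d\Big)\Gamma\ge\frac{I(a)}{2a}\sum_{k\ge1}w(e^{-dk}).$$

The function $r\mapsto w(e^{-r})$ is non-negative and has slope at least $-1$, so $d\sum_{k\ge1}w(e^{-dk})\ge\Omega(s)-ds$. Hence $\Gamma\ge\theta\,\Omega(s)/(2a)-d/2$. Together with (20), this proves the lemma. ∎

**Theorem 10 (Value of the measurements).** *For all densities $b^1,b^2$, all $\rho\in(0,1)$ and all $\alpha\le1/e$,*
$$(1-\theta)\Delta_0\ \le\ \Delta\ \le\ (1-\theta/30)\Delta_0+5/2. \tag{22}$$
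*The optimal delay among rules that ignore the measurements lies in $[\Delta_0,\Delta_0+5/2]$. Along any sequence of such problems with $\Delta_0\to\infty$,*
$$\frac{\Delta}{\Delta_0}\to1\iff\frac{I(a)}d\to0,\qquad\qquad\frac{\Delta}{\Delta_0}\to0\iff\frac{I(a)}d\to\infty.$$

**Proof.** The lower bound in (22) is Lemma 3 with $\epsilon=1$ and $s=a$.

For the upper bound, note that $\Delta(\cdot)$ is finite and non-increasing on $(0,\infty)$. It is also convex, because rules may be randomized. A supporting line at $\alpha$ gives a $\lambda\ge0$ such that every rule satisfies
$$d\,\Delta(\alpha)\le d\,\mathrm{ADD}(\tau)+\lambda(\mathrm{PFA}(\tau)-\alpha).$$
Take $\tau=\tau_s$ with $s=\min\{a,\log(1+\lambda)\}$. We may replace $\lambda$ by $e^s-1$: either they are equal, or $s=a$, $\lambda\ge e^s-1$ and $\mathrm{PFA}(\tau_s)\le\alpha$. Since $s-(e^s-1)\alpha=\phi(a)-\phi(a-s)$, Lemma 9 gives
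$$d\,\Delta\le\phi(a)-\phi(a-s)-\frac\theta{2a}\Omega(s)+\frac52d. \tag{23}$$

Let $v=s/a$. The ratio $\phi(t)/t^2=\int_0^1(1-r)e^{-rt}\,\mathrm dr$ decreases in $t$, so $\phi(a-s)\ge(1-v)^2\phi(a)$. Also $1-e^{-r}\ge(r/a)(1-e^{-a})$ for $0\le r\le a$, so
$$\frac{\Omega(s)}{2a}\ge\frac{v^4}{24}\,a(1-e^{-a})^2\ge\frac{v^4}{24}\,\phi(a).$$
The last step is equivalent to $e^a-1-2a+ae^{-a}\ge0$. This expression is positive at $a=1$ and increasing afterwards.

Finally, $v^4\ge1-4(1-v)$ gives $(1-v)^2+v^4/24\ge5/144>1/30$. The two subtracted terms in (23) therefore total at least $\theta\phi(a)/30$, which proves (22).

Rules that ignore the measurements correspond to a one-point alphabet, for which $\theta=0$. This gives the second claim. The first equivalence, and the forward implication in the second, follow from (22).

For the remaining implication, put $\Lambda=I(\ell)/d\ge I(a)/d$. Convexity gives $\phi(a)\ge a/e$, so by (12),
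$$\frac T{\Delta_0}\le\frac{e\,(1+\log(1+\Lambda))}{1+\Lambda}\to0.$$
Now apply (14). ∎

Theorem 10 shows that, up to $5/2$ samples, the measurements save a fraction of the delay between $\theta/30$ and $\theta$. The densities, the prior and $\alpha$ may all vary together. It supports the proposal in [3] to compare a divergence with $d$, provided that the divergence is taken in the other direction and clipped at $\log(1/\alpha)$.

## 6 Example: Uniform and Gaussian Densities

We now return to condition (1) and determine what it implies about delay.

**Proposition 11.** *Fix $\rho\in(0,1)$.*

*(a) For every $\delta>0$,*
$$\lim_{\alpha\to0}\ \inf\{\Delta(\alpha):D(b^1\|b^2)\le\delta\}=\frac1{1-e^{-\delta}},$$
*where the infimum is over all pairs of densities. A single pair of uniform densities attains the limit.*

*(b) For every $\alpha\le1/e$, there are uniform densities with $D(b^1\|b^2)=D(b^2\|b^1)=\infty$ for which $\theta$ is arbitrarily small.*

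**Proof.** (a) Let $b^1$ and $b^2$ be uniform on $[0,1]$ and $[0,e^\delta]$, so that $D(b^1\|b^2)=\delta$. Stopping at the first measurement above $1$ gives no false alarms and has delay $1/(1-e^{-\delta})$.

Conversely, take any pair with $D(b^1\|b^2)\le\delta$ and any rule with $\mathrm{PFA}(\tau)\le\alpha$. Fix $k\ge1$ and $m\ge0$, and let $\beta=P_\infty(\tau\ge k+m)$. By (2), $\beta\to1$ uniformly as $\alpha\to0$. On $\mathcal F_{k+m-1}$ we have $D(P_\infty\|P_k)\le m\delta$. The data processing inequality gives
$$m\delta\ge-\beta\log P_k(\tau\ge k+m)-H(\beta),$$
where $H$ is the binary entropy. Hence $P_k(\tau\ge k+m)\ge e^{-m\delta}-o(1)$, uniformly over pairs and rules. Fatou's lemma in (2) gives the lower bound $\sum_{m\ge0}e^{-m\delta}$.

(b) Let $b^1$ and $b^2$ be uniform on $[0,1]$ and $[\delta,1+\delta]$, with $0<\delta<1$. Both relative entropies are infinite, while (6) gives $I(a)=\delta(a+1)$. Let $\delta\to0$. ∎

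The limit in (a) exceeds the mean change time $1/\rho$ exactly when $\delta<d$. So (1) marks the range of divergences for which every sensor, at small enough $\alpha$, takes longer on average to detect the change than the change takes to arrive.

Condition (1) does not, however, decide whether the measurements are useful. The pair in (a) with $\delta<d$ satisfies (1), yet it has $\Delta/\Delta_0\to0$ as $\alpha\to0$. The pairs in (b) violate (1) and save an arbitrarily small fraction of the delay.

For the unit variance Gaussian densities with means $0$ and $m$ studied in [3], both relative entropies equal $m^2/2$, and $I(a)$ increases to this value. The critical mean $\sqrt{2d}$ of [3] is then the point at which $\theta\to1/2$ as $\alpha\to0$.

For a change from a standard Gaussian to a standard Cauchy density, $D(b^2\|b^1)$ is infinite and the classical formula gives no rate. Here $P_1(Z_1>z)$ has order $z^{-1/2}$, so (7) shows that $I(a)$ has order $\sqrt a$. By Corollary 6, the optimal delay for fixed $\rho$ has order $\sqrt{\log(1/\alpha)}$.

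## 7 Discussion

The limit on divergence criteria comes from single measurements whose evidence is comparable to the stopping threshold. Clipping discards the evidence that overshoots the threshold. It cannot record whether a nearly conclusive measurement will be enough, and Theorem 8 shows that no fixed number of $f$-divergences can record this.

The factor of two is sharp in the limit $\alpha\to0$. We have not optimized the non-asymptotic constants in (14) and (22). Our proofs use independent measurements and a geometric prior, and we leave open whether a clipped relative entropy rate plays the same role for the Markov models of [4].
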